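# PRESCRIBING THE SLOW PENALTY VALUES IN PROGRESSIVE HEDGING

Claude

*Autonomous unpublished manuscript*

On a linear-quadratic problem with unique primal and dual solutions, progressive hedging converges linearly for every fixed penalty $r$. Let $\theta(r)$ be the asymptotic convergence factor from the worst starting point. For rational data, $\theta$ is upper semicomputable. We prove an approximate local converse. For each $\varepsilon>0$ there is an interval around $r=1$ on which $\theta$ can be made to match, within $\varepsilon$, any upper semicomputable or continuous function with values in $[1/2,1]$. Two stages, two scenarios and strongly convex quadratic costs suffice. Furthermore, every algorithm that selects a fixed penalty from the data fails on some such problem: its choice has $\theta\ge1-\varepsilon$, while all other values in an interval have $\theta\le1/2+\varepsilon$.

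**1. Introduction.** Anyone who applies the progressive hedging algorithm must choose its penalty parameter $r$. Rockafellar and Wets [1, Theorem 5.2] proved linear convergence for every $r>0$ in the linear-quadratic case with unique primal and dual solutions. They left open how the modulus depends on $r$. After their Proposition 5.3 they described a trade-off, in which small values favor the policies and large values favor the information prices. One might hope to turn this into a theorem about the shape of the modulus, and then into a rule for choosing a good value. We show that in the generality of their theorem no such rule exists, and that locally the shape is almost unrestricted.

Let $\theta(r)$ be the asymptotic factor by which the error decreases per iteration, maximized over starting points. Call a set *effectively open* if a program can list open rational boxes whose union it is. Its complement is *effectively closed*. Examples include finite unions of closed rational intervals and the Cantor set. Our main result, Theorem 6.3, provides for each rational $\alpha\in(1/2,1)$ and each $\varepsilon>0$ an interval $I$ around $1$ with the following property. *For every effectively closed $E\subset I$ there is a rational two-stage, two-scenario problem with strongly convex quadratic costs such that*

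$$|\theta(r)-\alpha|\le\varepsilon\quad(r\in E),\qquad \theta(r)\le\tfrac12+\varepsilon\quad(r\in I\setminus E).\tag{1.1}$$

The condition on $E$ cannot be relaxed, since $\{r\in I:\theta(r)\ge q\}$ is always effectively closed for rational $q$. The assertions in the abstract are deduced in §7.

The interval is short and depends on $\alpha$ and $\varepsilon$. The problems are large and lack strict complementarity, and the slow runs start from specially chosen points. We make no claim about typical problems or about schemes that vary $r$ during a run.

Practical penalty rules are discussed in [2] and [3]. Much of the theory concerns the alternating direction method of multipliers, of which progressive hedging is an instance. On nondegenerate quadratic programs the iteration eventually becomes affine, and its rate is a spectral quantity [4], [5]. Optimal parameters for special classes, or for bounds over a class, are derived in [6] and [7]. The bound in [8] does not require strict complementarity. Exact worst-case performance over finitely many iterations is computed in [9]. The present results limit what can be said about the exact asymptotic rate of an individual problem as $r$ varies.

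Stability and entropy of general piecewise affine systems are known to be uncomputable [10], [11], and semicomputability characterizes certain entropies [12]. The constructions in [10] and [11] choose the map freely and rely on exact coefficients. Our map must come from a convex program, and its coefficients move with $r$. The main task is to build a computer that works exactly throughout an interval of penalties and *measures the penalty with which it is being run*. We borrow the recursive restarts of Hooper [13], in a reversible form inspired by [14]. We also use the classical ping-pong and shadowing arguments, and the sensitivity of long Jordan chains [15].

**2. General framework.** As in [1], scenario $s$ has a weight, a convex quadratic cost $f_s$ and a polyhedral constraint set $C_s$. Policies carry the inner product given by expectation. The orthogonal projection onto implementable policies is $J$, and $K=\mathrm{Id}-J$. An iteration is

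$$X^{\nu+1}(s)=\operatorname*{argmin}_{x\in C_s}\{f_s(x)+x\cdot W^\nu(s)+\tfrac r2|x-\hat X^\nu(s)|^2\},$$

followed by $\hat X^{\nu+1}=JX^{\nu+1}$ and $W^{\nu+1}=W^\nu+rKX^{\nu+1}$, where $JW^0=0$. In terms of $z=\hat X-W/r$, this reads

$$z^+=M_rz:=JP_rz+K(z-P_rz),\tag{2.1}$$

where $P_r$ is the scenario-wise proximal map. When the primal and dual solutions are unique, $\|z^\nu-z^*\|$ decreases to zero linearly [1, Theorems 5.1 and 5.2]. The *rate* of a sequence $a^\nu$ will mean $\limsup|a^\nu|^{1/\nu}$. Thus $\theta(r)$ is the supremum over $z^0$ of the rate of $z^\nu-z^*$.

A function $g$ is *upper semicomputable* if $\{(r,q):g(r)<q\}$ is effectively open relative to its domain.

PROPOSITION 2.1. *For a rational linear-quadratic problem with unique primal and dual solutions, $\theta$ is upper semicomputable.*

PROOF. The graph of the subdifferential of the constrained expected cost is a finite union of rational polyhedra. Near the solution it coincides with a translate of its tangent cone. Hence near $z^*$ the map $M_r$ is a translate of a positively homogeneous map $\bar M_r$. This map is semialgebraic over $\mathbb Q$ and, by continuity of resolvents, jointly continuous in $r$ and its argument. The number $\theta(r)$ is the supremum of the rates of its orbits.

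If all these rates are below $q$, each unit vector $z$ satisfies $\|\bar M_r^\nu z\|<q^\nu$ for some $\nu\ge1$. Compactness bounds the necessary $\nu$, and iteration gives $\|\bar M_r^\nu z\|\le Cq^\nu$ for all $\nu$ and all unit $z$. Therefore

$$\theta(r)=\inf_{\nu\ge1}\max_{\|z\|=1}\|\bar M_r^\nu z\|^{1/\nu}.$$

Each maximum is continuous in $r$. Tarski's decision procedure tests whether it is below a given rational number throughout a given compact rational interval. □

Call a problem *basic* if it has two equally weighted scenarios, two stages, rational data, positive definite quadratic forms as costs, and homogeneous linear constraints on second-stage variables only. Its unique solution is $X^*=0$. Information prices have only first-stage components, so the optimality conditions force $W^*=0$. Placing basic problems side by side gives a basic problem whose modulus is the maximum of theirs.

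We shall specify problems through their proximal maps. Let $\chi=(x,w)$, with $x$ in the first stage and $w$ in the second. A *hinge* of weight $\mu$ is a term $\frac\mu2(a\cdot\chi)_+^2$. Its *size* is $|\mu||a|^2$. The identity $\tau_+^2=\tau^2-(-\tau)_+^2$ puts any sum of hinges and quadratic forms in the form

$$\Psi(\chi)=\tfrac12\chi\cdot B\chi+\tfrac12\sum_i\mu_i(a_i\cdot\chi)_+^2,\qquad\mu_i>0.\tag{2.2}$$

Call $\Psi$ *realizable* if it is rational, $B\succeq0$, the kernel of $B$ is spanned by coordinate vectors of $w$, and $B+\sum\mu_ia_ia_i^T\prec\mathrm{Id}$.

PROPOSITION 2.2. *Let $\Psi$ be realizable, let $R_2$ be a rational symmetric matrix of norm less than one, and let $\eta>0$ be rational. There is a basic problem, with an additional second-stage variable $t_i$ for each hinge, whose proximal map in scenario 1 sends $(\chi,t)$ to $(\chi^\sharp,\eta h)$, characterized by*

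$$\chi^\sharp=B\tilde\chi+\sum h_ia_i,\qquad\tilde\chi=r\chi-(r-1)\chi^\sharp,\qquad h_i=\frac{\mu_i(a_i\cdot\tilde\chi+r\eta t_i)_+}{1+r\eta^2\mu_i}.\tag{2.3}$$

*Write $z(1)=(x,w,t)$ and let $y$ be the first-stage part of $z(2)$. The rest of $z(2)$ vanishes after one step. As $\Delta:=|r-1|+\eta\to0$, the iteration differs by $O(\Delta)\|z\|$ from*

$$x^+=\tfrac12(x+R_2y),\qquad y^+=\tfrac12(y-x)+\nabla_x\Psi,\qquad w^+=\nabla_w\Psi,\qquad t^+=0.\tag{2.4}$$

*For fixed $B$, $R_2$ and $a_i$, the estimate is uniform over bounded weights.*

PROOF. In scenario 1 put $t=\eta h$. Impose $h\ge0$ and $\chi=Bv+\sum h_ia_i$ for some $v$. These conditions restrict only second-stage variables. Take the cost

$$\tfrac12v\cdot Bv+\tfrac12\sum h_i^2/\mu_i-\tfrac12|\chi|^2.$$

The Cauchy–Schwarz inequality gives

$$|\chi|^2\le\Big\|B+\sum\mu_ia_ia_i^T\Big\|\Big(v\cdot Bv+\sum h_i^2/\mu_i\Big).$$

The cost is therefore positive definite on the subspace defined by the equations, and it extends to a rational positive definite form. The proximal optimality conditions in $(v,h)$ are (2.3).

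In scenario 2 fix the second-stage variables at zero and take the first-stage Hessian $2(\mathrm{Id}+R_2)^{-1}-\mathrm{Id}$. Nonexpansiveness of the proximal map gives $|\tilde\chi-\chi|\le2|r-1||(\chi,t)|$. Substitution in (2.1) yields (2.4). □

We call $h_i$ the *activity* of its hinge. Until §7 we fix a rational $\alpha\in(1/2,1)$ and put $c=2\alpha-1$. We may assume $1/2+\varepsilon<\alpha-\varepsilon$. From now on the unsubscripted $\mu$ denotes $10^{-4}(1-\alpha)$.

**3. A machine that measures its own parameters.** Consider a nondeterministic finite automaton with finitely many binary stacks and two *meters*. A stack holds an infinite word. An instruction to pop a specified symbol is blocked if the other symbol is on top. A meter holds a real number, which the automaton cannot read but can change by $\pm a$ or $\pm a'$. Each meter has its own increments, with $\mu\le a\le10\mu$ and $0<a'\le10\mu$. Let $\phi_1,\phi_2$ be the two ratios $a'/a$.

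Let $O_1,O_2,\dots$ be a standard enumeration of the effectively open subsets of $\mathbb R$, and set

$$\mathscr U=\bigcup_e O_e\times(100^{-e}/8,\ 8\cdot100^{-e}).\tag{3.1}$$

This set is effectively open, and the second factors are disjoint.

PROPOSITION 3.1. *There is a single automaton with the following properties. If $(\phi_1,\phi_2)\in\mathscr U$, it has no infinite run with meters in $[-4,4]$, from any configuration. Otherwise it has an infinite run with meters in $[-10\mu,10\mu]$.*

PROOF. Larger alphabets can be coded by binary blocks, and stacks can simulate Turing tapes. We first describe a program $\Pi$ that works when properly initialized. In round $n$ it subtracts $a'$ from each meter $n$ times, and adds $a$ a freely chosen number of times along the way. If this number is $n'$ and the meter stays in $[-4,4]$, then

$$|n'/n-\phi_i|\le8/(\mu n).$$

The program blocks if the resulting closed square of possible pairs lies in one of the first $n$ boxes listed for $\mathscr U$. Otherwise it begins the next round.

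If $(\phi_1,\phi_2)\in\mathscr U$, the number of steps $\Pi$ can make with meters in $[-4,4]$ is bounded. In the other case it can run forever within $[-10\mu,10\mu]$, by adding $a$ exactly when a meter is negative.

Keep the state of $\Pi$ on a stack. To *open* a copy of $\Pi$, push bottom markers and the initial state. To *close* it, remove them. Record each step on a history stack, so that it can be undone. Take two more stacks $A_0,A_1$ with symbols $\bullet,\#$. The *height* of such a stack is the number, possibly infinite, of its leading symbols $\bullet$. With $j=1-i$, define the procedure $\mathrm{Sweep}(i)$ as follows.

*Step* 1. Push $\#$ on $A_j$ and open a copy of $\Pi$.

*Step* 2. While $A_i$ has $\bullet$ on top: pop it, call $\mathrm{Sweep}(j)$, push $\bullet$ on $A_j$, and perform one step of $\Pi$.

*Step* 3. While $A_j$ has $\bullet$ on top: undo one step of $\Pi$, pop $A_j$, call $\mathrm{Sweep}(j)$, and push $\bullet$ on $A_i$.

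*Step* 4. Close the copy, pop $\#$ from $A_j$, and return.

A call stack records whether a call came from Step 2 or Step 3. A return from $\mathrm{Sweep}(i)$ always resumes $\mathrm{Sweep}(1-i)$.

The *order* of a call is the height of $A_i$ on entry. A call of finite order $n$ makes calls of orders $0,\dots,n-1,n-1,\dots,0$. By induction, unless blocked, it performs $n$ steps of a fresh copy of $\Pi$ and returns with all stacks and meters restored. A call of infinite order runs a fresh copy indefinitely. This gives the second assertion. For the first, it suffices to show that every infinite run makes calls of unbounded or infinite order.

Suppose the orders were bounded. Every call made during the run would then return. No invocation could stay forever in Step 2, where the orders of its calls increase, or in Step 3, where they decrease. So the invocation in progress at the start returns, as does the invocation then resumed, and so on.

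Let $d$ be the height of $A_i$ at one of these returns from $\mathrm{Sweep}(i)$. Whether the next invocation resumes in Step 2 or Step 3, it makes a call of order at least $d-1$ if $d\ge1$. At its own return the corresponding height is at least $d+1$. This contradicts the bound. □

We represent each stack and meter by a *register* $Y\in\mathbb R^2$. A *pulse* in a unit direction $l$, of weight $\mu'$, multiplies the component of $Y$ along $l$ by a number $G(\mu')$ and leaves the orthogonal component unchanged. All that is needed of $G$ here is

$$\mu'\le\log G(\mu')\le5\mu'\qquad(0<\mu'\le100\mu).\tag{3.2}$$

Pulses of equal weight along $l$ and $l^\perp$ cancel up to a positive scalar, *whatever the value of $G$*. This will make the computation exact for all the penalties considered.

A meter is the number $\log(Y_1/Y_2)$, changed by pulses along the axes. The first meter uses weights $\mu,2\mu$ for $a,a'$. The second uses $\mu,100^{-e}\mu$, where $e\ge1$ is an integer. By (3.1) and (3.2),

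$$(\phi_1,\phi_2)\in\mathscr U\iff\phi_1\in O_e.\tag{3.3}$$

For a stack put $l_b=(12,5(-1)^b)/13$, $b=0,1$. To push $b$, apply $\lceil5/\mu\rceil$ pulses of weight $\mu$ along $l_b$, and then *test* that $(-1)^bY_2>0$. To pop $b$, make the same test first, and then apply equally many pulses along $l_b^\perp$.

If all tests succeed, each pop names the same symbol as its matching push. Indeed, by induction on nesting, the intervening operations amount to a positive scalar. The unmatched pops define an initial word, so the operations form a valid stack history.

Conversely, pushing $b$ maps the sector $|Y_2|\le Y_1$ to within $2^\circ$ of $l_b$, hence into itself. Nested images of this sector provide a direction for every infinite word. Starting in that direction, every valid history passes its tests with

$$(-1)^bY_2\ge0.34|Y|.\tag{3.4}$$

Expand the automaton into a finite directed graph whose vertices are these pulses and tests. After each such vertex insert a choice of vertices, one for each subset of the registers. The chosen registers receive a *boost*, consisting of simultaneous pulses of weight $100\mu$ along both axes. Boosts change lengths but not directions. Call the resulting graph $\mathscr G$.

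**4. Two auxiliary systems.** The first system generates paths in $\mathscr G$. Take a large integer $L$ and set

$$Q=2L,\qquad\lambda=10^{1/L},\qquad\zeta_j=\exp(2\pi\mathrm ij/Q),\qquad S(\tau)=5(\tau-0.4)_+-5(\tau-0.6)_+ .$$

Indices $j$ are taken modulo $Q$. Choose real affine functions $\ell_j$ on $\mathbb C$ that equal $1$ at $\zeta_j$ and are nonpositive at the other roots. Let $g_j=1$ for $0\le j<L$ and $g_j=0$ otherwise. Take $\varrho\in\mathbb C$ close to $\zeta_1$ with $|\varrho|<1$. Put $R=(2\alpha\varrho-1)^2/c$ and $\kappa_0=(1-\alpha)/(2\alpha)$.

The *sequencer* is the following map $\Gamma$ of $\xi=(\zeta,\zeta',g,v,v')$, where $q$ ranges over the vertices of $\mathscr G$:

$$\begin{aligned}
\zeta^+&=(\zeta+R\zeta')/(2\alpha),\\
\zeta'^+&=(\zeta'+c\zeta)/(2\alpha)+\textstyle\sum_jc_jS(\ell_j(\zeta)),\\
g^+&=\kappa_0g+\textstyle\sum_j(g_{j+1}-\kappa_0g_j)S(\ell_j(\zeta)),\\
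v_q^+&=\lambda v_q-bS(10v_q'-20g),\\
v_q'^+&=v_q'/\lambda+b'S(v_q-20(1-g)).
\end{aligned}\tag{4.1}$$

Here

$$c_j=\frac{\zeta_j}{2\alpha}\Big[\frac{(2\alpha\zeta_1-1)^2}R-c\Big],\qquad b=\frac{100}{\sum_{j=0}^{L-1}\lambda^j},\qquad b'=\frac1{\sum_{j=0}^{L-1}\lambda^{-j}}.$$

Note that $b,b'=O(1/L)$, and that $c_j\to0$ as $\varrho\to\zeta_1$. For large $L$ we have $|R|<1$. Omitting the terms in $S$ leaves a matrix $A$ with eigenvalues $\varrho$, $\alpha^{-1}-\varrho$, their conjugates, $\kappa_0$ and $\lambda^{\pm1}$. For large $L$ none has modulus one.

PROPOSITION 4.1. *There are a compact set $\Sigma\subset\{|\xi|_\infty\le11\}$, a number $\delta\in(0,1)$, and a locally constant label $(j,q)$ on the closed $3\delta$-neighborhood $\Sigma'$ of $\Sigma$, with these properties.*

(a) *Each infinite path $(q_n)$ has a $\Gamma$-orbit in $\Sigma$ with label $(j,q_n)$ at time $nQ+j$.*

(b) *On $\Sigma'$, each argument of $S$ is below $0.3$ or above $0.7$, as determined by the label. Hence $\Gamma(\xi)-A\xi$ depends only on the label.*

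(c) *If $\xi,\xi^+\in\Sigma'$ and $|\xi^+-\Gamma(\xi)|\le\delta$, the label passes from $(j,q)$ to $(j+1,q)$ when $j<Q-1$, and to $(0,q')$ for an edge $q\to q'$ otherwise.*

PROOF. The first three equations have the periodic solution $\zeta=\zeta_j$, $\zeta'=(2\alpha\zeta_{j+1}-\zeta_j)/R$, $g=g_j$. Writing $\mathbf e_q$ for unit vectors, the last two have the solution that starts with $v'=0$ and satisfies

$$v=\sum_{i\ge0}100^{-i}\mathbf e_{q_{n+i}}\ \text{ at time }nQ,\qquad v'=\sum_{i=0}^n100^{-i}\mathbf e_{q_{n-i}}\ \text{ at time }nQ+L.$$

Indeed, in the first half of period $n$ the $q_n$-entry of $v$ is in $[1,11]$ and the others are in $[0,0.11]$. The same holds for $10v'$ in the second half. All entries of $v$ and $10v'$ stay in $[0,11]$. So every argument of $S$ is at least $1$ or at most $0.11$, and the definitions of $b,b'$ give the displayed values.

Let $\Sigma$ be the closure of the union of these orbits. The phase $j$ is read from $\zeta$, and $q$ from $v$ or $v'$, so different labels occupy disjoint compact sets. Continuity gives (b) and (c) for small $\delta$. □

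The second system, the *amplifier*, will turn any failure of the computation into fast convergence. It has $N$ cells $p_j=(u_j,k_j)\in\mathbb R^2$, and its map $\Phi$ is

$$p_1^+=\tfrac12(p_1+c\psi(p_N)),\qquad p_j^+=\tfrac12(p_j+cp_{j-1})\quad(j>1).\tag{4.2}$$

Here $\psi=\kappa\,\mathrm{Id}+(1-\kappa)\psi_0$ with $0<\kappa<1$, and $\psi_0=D\nabla H_0$, where $D=\operatorname{diag}(-1,1)$ and

$$H_0(u,k)=-\tfrac12u_+^2+\tfrac32k_+^2-\tfrac14(3k-u)_+^2+\tfrac32(k-u)_+^2 .$$

Subadditivity of the positive part gives

$$\begin{aligned}\psi_{0,k}&=\tfrac32[(2k)_++2(k-u)_+-(3k-u)_+]\ge0,\\ \psi_{0,u}-\psi_{0,k}&=u_++(3k-u)_+-3k_+\ge0.\end{aligned}\tag{4.3}$$

The map $\psi_0$ vanishes when $u=k$. For $u\ge0$,

$$\psi_0=(u,3k_+)\ \text{ if }k\le u/3,\qquad\psi_0=\tfrac32|u-k|(1,1)\ \text{ if }k\ge u/3.\tag{4.4}$$

For $b>0$, let $T_b$ be the matrix of (4.2) with scalar cells and $\psi$ replaced by multiplication by $b$. Then $T_b^N$ has positive entries, and the Perron root of $T_b$ is $\rho(b)=(1+cb^{1/N})/2$. The matrix $T_1$ is circulant. It multiplies the vector $\mathbf 1$ of ones by $\alpha$, and has norm less than $\alpha$ on vectors of mean zero.

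Given $N$, choose a rational $\kappa$ and a number $\rho_0$ such that

$$\tfrac12<\rho_0<\rho_1:=\rho(\kappa)<\rho_2:=\tfrac12+\varepsilon.$$

Let $\sigma$ be the mean of the $u_j$. A number $\omega\ge0$ will measure all the other variables. Put

$$V_\tau=\{(p,\omega):|u-\sigma\mathbf 1|+|k|+\omega<\tau\sigma\},\qquad V=V_{1/8}.$$

PROPOSITION 4.2. *For sufficiently small $\varepsilon_0>0$, every sequence satisfying*

$$|p^+-\Phi p|\le\varepsilon_0(|p|+\omega),\qquad0\le\omega^+\le\rho_0\omega+\varepsilon_0(|p|+\omega)\tag{4.5}$$

*has rate at most $\rho_2$ or eventually remains in $V$.*

PROOF. We first study the exact system $p^+=\Phi p$, $\omega^+=\rho_0\omega$. Let $y$ be either $k$ or $u-k$. By (4.3), $y^\nu=T_\kappa^\nu y^0+\bar y^\nu$ with $\bar y^{\nu+1}\ge T_\kappa\bar y^\nu\ge0$. Positivity of $T_\kappa^N$ gives a constant $C_1$ such that either

$$|y^\nu|\le C_1\rho_1^\nu|y^0|\quad\text{for all }\nu,\tag{4.6}$$

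or all entries of $y$ are positive from $N$ steps after the first failure of (4.6) onward. If $u-k=O(\rho_1^\nu)$, the orbit has rate at most $\rho_1$, because $|\psi_0|\le C|u-k|$.

For $0<b\le1/3$ let $Z_b=\{(u,k):u\ge0,\ k\ge bu\}$. By (4.4), $\psi$ maps $Z_b\setminus\{0\}$ into the interior of $Z_b$. Hence $\Phi$ preserves $Z_b^N$ and its interior, and $\Phi^{2N}$ maps its nonzero points into its interior.

A nonzero orbit in some $Z_b^N$ reaches the interior of $Z_{1/3}^N$. To see this, let $b^*$ be the supremum of the values $b\le1/3$ whose cones it reaches. A cluster point of $p/|p|$ lies in $Z_{b^*}^N$, so the orbit enters the interior of that cone. This forces $b^*=1/3$. Thereafter $u-k$ evolves by $T_\kappa$, so the rate is at most $\rho_1$. Also $p^+\ge T_\kappa p\ge0$, so $\omega/|p|\to0$.

Let $\mathscr T=\{p\in Z_{1/3}^N,\ \omega\le|p|\}$. Say that an orbit has *contracted* at time $\nu$ if $|p|+\omega$ is less than $\rho_2^\nu$ times its initial value. For small $\tau>0$, we claim that each of the following holds at some time $\nu\ge1$.

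(A) An orbit from $\mathscr T\setminus\{0\}$ has contracted and satisfies the inequalities of $\mathscr T$ strictly.

(B) An orbit from any nonzero point has contracted or is in $V_\tau$.

(C) An orbit from $\overline V_\tau\setminus\{0\}$ satisfies the inequalities of $\mathscr T$ strictly, or is in $V_\tau$ without having left $V$.

We have proved (A). For (B), consider an orbit of rate greater than $\rho_1$. Then $y=u-k$ is not $O(\rho_1^\nu)$, so it is eventually positive. The vector $k$ satisfies (4.6), since otherwise the orbit would enter some $Z_b^N$. Thus $y^+=T_1y+O(\rho_1^\nu)$. The mean of $y$ is $a\alpha^\nu+O(\rho_1^\nu)$ for some $a$, and positivity of $y$ forces $a>0$. Therefore $\alpha^{-\nu}(u,k,\omega)\to(a\mathbf 1,0,0)$.

For (C), normalize $\sigma^0=1$. In $V$ we have $u^+=T_1u$ and $|k^+|\le2|k|$. Until $N$ steps after the first failure of (4.6) for $k$, it follows that

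$$|u-\sigma\mathbf 1|+|k|+\omega\le(2+4^{N+1}C_1)\tau\sigma.$$

For small $\tau$ the orbit stays in $V$ during this time. If a failure occurs, the orbit then lies in some $Z_b^N$. If none occurs, it returns to $V_\tau$. This proves (C).

These are finite-time open conditions, preserved by scaling and by decreasing $\omega$. By compactness of the unit sphere, they hold with bounded times for all sequences (4.5), once $\varepsilon_0$ is small. A sequence that reaches $\mathscr T$ has rate at most $\rho_2$ by (A). So does one that never reaches $V_\tau$, by (B). Any other sequence eventually remains in $V$, by (C). □

On $\overline V$ we have $\sigma^+/\sigma=\alpha+O(\varepsilon_0)$. We decrease $\varepsilon_0$ so that there, for some $\varepsilon_1\le\varepsilon$,

$$\rho(\kappa)<\alpha-\varepsilon_1\le\sigma^+/\sigma\le\alpha+\varepsilon_1<\rho(3-2\kappa).\tag{4.7}$$

**5. Construction of the problem.** The potential $\Psi$ is the sum of five groups of terms.

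*The amplifier.* Fix a rational $c'\in(c,1)$. Let $N=2m$ and $c''=c(c/c')^{N-1}$. With first-stage variables $x_1,\dots,x_m\in\mathbb R^2$, take $(R_2y)_i=c'Dy_{m+1-i}$ and the terms

$$\tfrac14\sum_{i=1}^m|x_i|^2+\tfrac{c'}4\sum_{i=1}^{m-1}x_i\cdot Dx_{m-i}+\tfrac{c''}2H(x_m),$$

where

$$H=\tfrac\kappa2(k^2-u^2)+(1-\kappa)\Big\{H_0+\tfrac14\big[(u+3k)_+^2+(-u-3k)_+^2-(u+3k)^2\big]\Big\}.$$

The square bracket is identically zero, but its hinges will supply a symmetry when $\eta>0$. For these terms, (2.4) is exactly (4.2) in the coordinates

$$p_{2i}=(c/c')^{2i-N}x_i,\qquad p_{2i-1}=(c/c')^{2i-1-N}Dy_{m+1-i}.$$

Fix $m$ so large that this group is realizable for every rational $\kappa\in(0,1)$. Then fix $\kappa$ and $\varepsilon_0$ as in §4.

Add a first-stage variable $x_0\in\mathbb R^2=\mathbb C$, with $(R_2y)_0=R\cdot Dy_0$. This block of $R_2$ is symmetric and has norm $|R|$. The vectors $x_0$ and $Dy_0$ represent $\zeta$ and $\zeta'$. Coordinates of $w$ represent $g,v,v'$, some *outputs* $o$, and the registers $Y$.

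In each case the actual coordinate is the represented quantity multiplied by $u_N$ and by a scale. The scales are $s_1$ for $\zeta,\zeta'$, $s_2$ for $g$, $s_3$ for $v,v'$, $s_4$ for $o$, and $s_6$ for $Y$. Together with two gate scales $\gamma,s_5$, they will satisfy

$$1\gg\gamma\gg s_1\gg s_2\gg s_3\gg s_4\gg s_5\gg s_6.$$

A hat on these variables denotes the actual coordinate divided by its scale, so that $\hat\xi=u_N\xi$. An affine function $\ell$ of the represented quantities gives a linear form $\hat\ell=u_N\ell$.

*Linear dynamics.* For linear forms $l,\Lambda$, define the *switch*

$$[l;\Lambda]=\tfrac12(\Lambda+l)_+^2+\tfrac12(\Lambda-l)_+^2.$$

It is *open*, and equals $\Lambda^2+l^2$, when $\Lambda>|l|$. It is *shut*, and equals zero, when $\Lambda<-|l|$. As the coefficients of the gate $\Lambda$ tend to zero, its gradient tends to that of $l^2/2$, uniformly on the unit sphere.

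For $i=1,2$ include

$$\tfrac14(1-cD_{ii})x_{0i}^2+\tfrac12cD_{ii}[x_{0i};\gamma u_N].$$

Put $b_0=(1-\alpha)/2$, and include $b_0w_i^2/2$ for each coordinate representing $g,v,v'$. For $v$ and $v'$ also include $\frac12(\alpha\lambda^{\pm1}-b_0)[w_i;\gamma u_N]$, respectively. With the switches open, these terms produce $\hat\xi^+=\alpha A\hat\xi$. For each output include $b_1w_i^2/2$, with $b_1>0$ small.

*Links.* One output, $o_0$, is to report $\operatorname{dist}(\xi,\Sigma)/\delta$. For each set $F$ of vertices, an output $o_F$ is to report a continuous function that, on $\Sigma'$, equals $1$ at labels $(0,q)$ with $q\in F$ and equals $-1$ at the other labels. Finite sums of terms $b\,\ell_+$, with $\ell$ affine, are uniformly dense in the continuous functions on a compact box [16]. Choose a vector $\Theta$ of rational sums that approximates these functions within $0.005$ on $|\xi|_\infty\le21$.

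Consider a term $b\,\ell_+$ of $\Theta$, or of the expressions in $S$ in (4.1). Let $\xi_*$ be the real variable it updates, and $s$ the scale of that variable. Include the *link*

$$\frac{\alpha s^2b}{4\vartheta}\big\{(\hat\ell+\vartheta\hat\xi_*)_+^2-(\hat\ell-\vartheta\hat\xi_*)_+^2\big\}.\tag{5.1}$$

For an update of $\zeta'$, the corresponding coordinate of $Dx_0/s_1$ takes the place of $\hat\xi_*$. Take $\vartheta=10^{-3}$ for updates of $\zeta',v,v'$. For updates of $g,o$, the number $\vartheta$ will be small.

*Registers.* Choose a rational $\beta\in(1/2,\alpha)$ with $|2Q\log(\beta/\alpha)+50\mu|<\mu$. For a register with actual coordinates $w_Y$, include the two *holding switches* $\frac\beta2[w_{Y,i};\gamma u_N]$. For each type of pulse $(l,\mu')$ that this register can receive, include

$$\mu'[l\cdot w_Y;\,s_5\hat o_F],$$

where $F$ is the set of vertices calling for that pulse. There are at most six types per register.

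*Guards.* Consider the following inequalities:

$$\begin{gathered}|\xi|_\infty\le20\ \text{(omitting $\zeta'$)},\qquad|o|_\infty\le1+\max_{|\xi|_\infty\le21}|\Theta(\xi)|_\infty,\qquad o_0\le2,\qquad|Y|_\infty\le3,\\ |\zeta|_\infty\le2,\qquad Y_1,Y_2\ge0.1\ \text{ for meters},\qquad(-1)^bY_2\ge0.1-2(1-o_F)\ \text{ for stacks}.\end{gathered}\tag{5.2}$$

In the last one, $F$ consists of the vertices testing that stack for $b$. Write these as finitely many affine inequalities $\ell\le0$. For each include a hinge $\frac{\mu_*}2(k_N+\hat\ell)_+^2$, with $\mu_*>0$ small.

The variable $\zeta'$ belongs to scenario 2, so no guard can read it. It is nevertheless controlled by the first equation of (4.1). If consecutive states in $\overline V$ have $|\zeta|_\infty\le3$, and $\Delta$ is small relative to $s_1$, then the earlier one has $|\zeta'|\le C_2:=20/|R|$. Accordingly, in the choice of $\Theta$ and in the maximum in (5.2), we enlarge the box $|\xi|_\infty\le21$ to allow $|\zeta'|_\infty\le\max(21,C_2)$. Call the enlarged box $\mathscr B$.

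The integer $e$ affects only two pulse weights, both at most $\mu$. All the choices below are independent of $e$.

Call a nonzero state *regular* if it lies in $\overline V$, has $k=0$ and zero guard activities, has $\xi\in\mathscr B$, and obeys the bounds on $|o|_\infty$ and $|Y|_\infty$ within $0.01$.

PROPOSITION 5.1. *One can fix $L$ and $\varrho$, and then $\delta,\Theta,\beta$, so that the following holds. For every $\iota>0$, the remaining parameters and rational approximations to the coefficients can be chosen to make $\Psi$ realizable and to give these properties for all sufficiently small $\Delta$.*

(a) *Every run satisfies (4.5) after its first step, with $\omega$ a norm of the variables outside the amplifier.*

(b) *At regular states, up to errors of norm at most $\iota\sigma$,*

$$u^+=T_1u,\qquad t^+=0,\qquad\hat o^+=\alpha u_N\Theta(\xi),\qquad\hat\xi^+=\alpha u_N\Gamma(\xi)\ \text{ if }\xi\in\Sigma'.\tag{5.3}$$

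(c) *Consider regular states with $Y=0$, with a common label, and with each $o_F$ within $0.01$ of a common value $\pm1$. Among these, the errors in $u^+,t^+,\hat\xi^+$ are $\iota$-Lipschitz in $(u,\hat\xi,\hat o,t)$. Moreover $\hat o^+$ is $\iota$-Lipschitz in $(\hat o,t)$ and $C$-Lipschitz in $(u,\hat\xi)$, with $C$ independent of $\iota$.*

(d) *Let $\pi$ be the sum of the guard activities. Let $d$ be the difference of the $t$-variables of the hinges with arguments $u_N\pm3k_N$, and $t_0$ the $t$-variable of the hinge with argument $k_N$. Put $\mathfrak m=|k|+|d|+|t_0|+\pi$. On $\overline V$, with a fixed $c_*>0$,*

$$k^+=\max\{T_\kappa k,T_{3-2\kappa}k\}+c_*\pi\mathbf e_1+O(\Delta\mathfrak m),\qquad|d^+|+|t_0^+|=O(\Delta\mathfrak m).\tag{5.4}$$

*The same statements hold with the guards deleted.*

PROOF. Differentiating (5.1) through $\hat\xi_*$ contributes $\alpha b\hat\ell_++O(|b|\vartheta|\hat\xi_*|)$ to the intended hatted variable. The contribution is exactly $\alpha b\hat\ell_+$ when $|\hat\ell|\ge\vartheta|\hat\xi_*|$.

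Differentiating through $\hat\ell$ produces a reaction on each variable read by $\ell$. If that variable has scale $s'$ and coefficient $\ell'$, the reaction in hatted units is at most $|b\ell'|(s/s')^2|\hat\xi_*|$. Its Lipschitz constant is $O((s/s')^2/\vartheta)$. Here $u_N$ counts as a variable of scale one. The total size of the link is

$$O\Big(|b|\Big[\vartheta+\vartheta^{-1}\sum(\ell's/s')^2\Big]\Big).\tag{5.5}$$

Only the links for $v,v',\zeta'$ read variables of their own scale. For $v,v'$, the part of (5.5) that cannot be reduced by the scale ratios is $O(1/L)$. For $\zeta'$ it tends to zero as $\varrho\to\zeta_1$ with $L$ fixed. Fix $L$ and then $\varrho$ to make these totals small relative to $\varepsilon_0$, to $1-\alpha$, and to the realizability margins of the amplifier.

On $\Sigma'$ these links give their intended contributions exactly, by Proposition 4.1(b). The reactions of the two terms of each $S$ also cancel there, except on $u_N$.

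Next choose the rational approximations, $b_1$ and $\gamma$. Then choose the remaining $\vartheta$, the scale ratios, the guard weight $\mu_*$, and finally the bound on $\Delta$. In this order, all other link sizes, the guard sizes, the gate coefficients and the uncancelled reactions can be made arbitrarily small. The switches gated by $\gamma u_N$ are open at regular states. This proves (b).

For (c), all relevant hinges except those of the output links remain in fixed linear or zero regimes. Their contributions to the errors therefore have small Lipschitz constants. The output links have the Lipschitz bounds found above, and their dependence on $\hat o$ carries the factor $\vartheta$. The correction $\tilde\chi-\chi$ in (2.3) is $O(\Delta)$-Lipschitz.

For realizability, first omit the links and guards and set the gates to zero. The matrices $B$ and $B+\sum\mu_ia_ia_i^T$ are then block diagonal. On $x_0$ they lie between $1-\alpha$ and $\alpha$. On $g,v,v'$ they lie between $b_0$ and $\alpha\lambda$, and on $o$ they equal $b_1$. On the registers, $B=0$ and the second matrix is at most $\beta+500\mu<1$. The restored terms preserve the strict inequalities, since those involving $o$ were made small after $b_1$ was chosen. No hinge of negative weight involves a register.

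With the same omissions, $|w^+|\le|w|/2$, $y_0^+=y_0/2$ and $|x_0^+|\le(|x_0|+|y_0|)/2$. Thus (a) holds with $\omega=|x_0|+C|y_0|+|w|+|t|$, where $C$ depends only on $\rho_0$.

For (d), write the amplifier terms in the form (2.2). On $\overline V$, the two hinges with arguments $u_N\pm3k_N$ are active and have equal weights. Their contribution to the $k$-components is proportional to the difference of their activities, which is proportional to $6\tilde k_N+r\eta d$. The cross terms between $u$ and $k$ in $B$ cancel. The only other hinges that can contribute are the guards and the hinge with argument $k_N$. So the $k$-components of (2.3) involve only $k,d,t_0,\pi$. Scenario 2 also leaves $k$ uncoupled. Comparing these equations with those for $r=1$, $\eta=0$ gives (5.4). □

The registers, unlike the other variables, obey exact formulas.

PROPOSITION 5.2. *Suppose the guard activities vanish, the holding switches are open, and the pulse switches are shut except for pulses or boosts at isolated steps. Then each pulse together with the following step acts as described in §3, up to a positive scalar. For small $\Delta$, its gain $G_r(\mu')$ is a rational function of $r$ satisfying (3.2). For each small fixed rational $\eta$,*

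$$\phi(r)=\log G_r(2\mu)/\log G_r(\mu)$$

*is computable and strictly monotone near $r=1$.*

PROOF. For an open switch, let $d_l$ be the difference of its two $t$-variables. By (2.3), the difference of its activities is

$$\frac{\mu'(2l\cdot\tilde w_Y+r\eta d_l)}{1+r\eta^2\mu'}.\tag{5.6}$$

For a shut switch it is zero. The vector $w_Y^+$ is the sum of these differences times their directions $l$. The gates do not appear in these equations.

After a step without a pulse, the pulse switches have $d_l=0$ and the holding switches have difference vector $\eta w_Y$. Thus $w_Y$ determines the whole state of these equations. The holding switches have equal weights, so their equations are invariant under rotation. An idle step from such a state therefore multiplies $w_Y$ by a scalar $\beta_r=\beta+O(\Delta)$.

A pulse followed by an idle step multiplies the $l^\perp$-component by $\beta_r^2$, and the $l$-component by $\beta_r^2G_r(\mu')$, where the gain is independent of $l$. The gain is rational in $r,\eta,\mu'$ and equals one when $\mu'=0$. At $\eta=0$, (5.6) gives

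$$\log G_r(\mu')=\int_{1/(\beta+2\mu')}^{1/\beta}\frac{da}{r-1+a}.$$

At $r=1$ this is $\log(1+2\mu'/\beta)$. Continuity of $(\log G_r)/\mu'$, including at $\mu'=0$, proves (3.2).

The logarithmic derivative of the integral at $r=1$ is minus the average of $1/a$ with respect to $da/a$. This average strictly increases when the lower limit decreases. Hence $\phi'(1)\ne0$ at $\eta=0$, and also for small $\eta$. □

**6. The set of slow penalties.** We take $\iota$ small enough for the arguments below, whose constants do not depend on it. We then fix a rational $\eta>0$ and a compact rational interval $I$, with $1$ in its interior, on which $\Delta$ is sufficiently small and $\phi$ is strictly monotone.

PROPOSITION 6.1. *If $r\in I$ and $\phi(r)\in O_e$, then $\theta(r)\le1/2+\varepsilon$.*

PROOF. Otherwise, by Proposition 4.2, some run eventually remains in $V$. Let $\Omega$ be the compact set of cluster points of $z^\nu/\sigma^\nu$. Each point of $\Omega$ lies on a two-sided run whose normalized states all belong to $\Omega$.

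Let $m_*$ be the maximum of $\mathfrak m$ on $\Omega$. Iterating (5.4) from the remote past, with the matrix $T_\kappa$ and the lower bound in (4.7), gives the entrywise estimate

$$k\ge-C\Delta m_*\quad\text{on }\Omega.$$

Let $a$ be a positive left Perron vector of $T_{3-2\kappa}$. Iterate (5.4) into the future with this matrix, and divide by powers of its Perron root. The upper bound in (4.7) gives

$$\rho(3-2\kappa)\,a\cdot k+c_*a_1\pi\le C\Delta m_*\quad\text{on }\Omega.$$

These estimates and the second part of (5.4) imply $m_*\le C'\Delta m_*$. Hence $m_*=0$.

All guard activities, and so their $t$-variables, vanish on $\Omega$. By (2.3), the inequalities (5.2) hold there within $0.01$. The bound on $\zeta'$ follows, so the states are regular. The first equation in (5.3), iterated from the past, gives

$$|u/\sigma-\mathbf 1|\le C\iota,\qquad|u_N^+/u_N-\alpha|\le C\iota.\tag{6.1}$$

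Each output therefore reports its function of the preceding $\xi$ within $0.01$. The guard on $o_0$ forces $\xi\in\Sigma'$. By (5.3) and Proposition 4.1(c), the labels follow a path in $\mathscr G$.

The outputs open the prescribed pulse switches for one step in each period and keep them shut otherwise. Proposition 5.2 applies. The remaining guards ensure that all stack tests succeed and that both meters stay in $[-4,4]$. We obtain an infinite run of the automaton, contrary to Proposition 3.1 and (3.3). □

PROPOSITION 6.2. *If $r\in I$ and $\phi(r)\notin O_e$, then $|\theta(r)-\alpha|\le\varepsilon$.*

PROOF. By Proposition 4.2 and (4.7), it suffices to find a run that remains in $V$. Delete the guards temporarily and set the registers to zero.

We first realize an arbitrary infinite path. Let $\bar\xi^\nu$ be its orbit from Proposition 4.1. Given any sequence with $|\xi^\nu-\bar\xi^\nu|\le\delta$, start from $u=\mathbf 1$, $k=0$, $t=0$, $o_0=0$ and $o_F=-1$. Iterate the algorithm, overwriting the sequencer variables by $\xi^\nu$ before step $\nu$. By (5.3) and (5.4), the states are regular and satisfy (6.1). The value produced by step $\nu$, before overwriting, is

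$$\bar\xi^{\nu+1}+A(\xi^\nu-\bar\xi^\nu)+E^\nu,\qquad|E^\nu|\le C\iota.$$

Solve $\Xi^{\nu+1}=A\Xi^\nu+E^\nu$ by summing forward from zero on the stable subspace of $A$, and backward from infinity on its unstable subspace. Then $|\Xi^\nu|\le C'\iota\le\delta$. The map $(\xi^\nu)\mapsto(\bar\xi^\nu+\Xi^\nu)$ is a continuous self-map of a product of compact balls. By the Schauder–Tychonoff theorem it has a fixed point. This is a true run following the path.

Next, if two such runs have the same labels through time $n$, then

$$|\log\sigma^n-\log\sigma'^{\,n}|\le\mu.\tag{6.2}$$

To prove this, divide each state by its $\sigma$. Let $D_u,D_\xi,D_o,D_t$ be the sums through time $n$ of the norms of the differences in $u,\hat\xi,\hat o,t$, and let $D_*$ be their total. Use Proposition 5.1(c) and the same forward and backward summations, whose boundary terms are bounded. This gives

$$D_u+D_t\le C(1+\iota D_*),\quad D_\xi\le C(1+D_u+\iota D_*),\quad D_o\le C(1+D_u+D_\xi+\iota D_*).$$

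For small $\iota$, therefore, $D_*\le C'$ independently of $n$. The quantity $\log(\sigma^+/\sigma)$ is $C\iota$-Lipschitz in the normalized state. Summing it proves (6.2).

Now take the infinite run of the automaton supplied by Proposition 3.1. Start the registers with $|Y|=1$ in the appropriate directions, and give the holding switches difference vector $\eta w_Y$. It remains to choose the boosts.

By (3.2), (6.1) and the choice of $\beta$, two consecutive periods change $\log|Y|$ by an amount in $[-60\mu,-30\mu]$ without a boost, and in $[40\mu,470\mu]$ with one. Choose the boosts successively. Extend the path chosen so far by arbitrary later boosts, take a run following it, and boost those registers for which that run gives $|Y|<1$ at the start of the current pair of periods. By (6.1) and (6.2), the run following the final path changes these values of $\log|Y|$ by at most $2\mu$. Thus $1/2\le|Y|\le2$ at all times.

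Registers of this size do not change which switches are open. The sum of the two activities of an open switch is independent of its register. Inserting the registers therefore leaves the amplifier, sequencer and outputs unchanged.

Finally, all inequalities (5.2) hold with a fixed margin. For the stack tests this follows from (3.4), which gives $0.17$ against a threshold of at most $0.12$. Hence (2.3) remains satisfied when the guards are restored with zero activities and zero $t$-variables. □

THEOREM 6.3. *Let $\alpha\in(1/2,1)$ be rational and let $\varepsilon>0$. There are an integer $n$ and a compact rational interval $I$, with $1$ in its interior, such that every effectively closed $E\subset I$ has a basic problem in $n$ variables satisfying (1.1). The problem can be computed from a program listing the complement of $E$.*

PROOF. Since $\phi$ is computable and $I$ is compact, $\phi(E)$ is effectively closed, uniformly in the program for $E$. Compute an index $e$ with $O_e=\mathbb R\setminus\phi(E)$. As $\phi$ is injective on $I$, we have $\phi(r)\notin O_e$ exactly when $r\in E$. Apply Propositions 6.1 and 6.2. Apart from the pulse weights $100^{-e}\mu$, all the parameters are fixed. □

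**7. Consequences for the choice of penalty.** We first obtain the approximate converse of Proposition 2.1.

THEOREM 7.1. *For every $\varepsilon>0$ there is a compact interval $I$, with $1$ in its interior, such that the following holds. If $g:I\to[1/2,1]$ is upper semicomputable or continuous, some basic problem satisfies $|\theta(r)-g(r)|\le\varepsilon$ for all $r\in I$.*

PROOF. Suppose first that $g$ is upper semicomputable. Divide $[1/2,1]$ into pieces of length at most $\varepsilon/4$ by rational interior points $\alpha_j$. Apply Theorem 6.3 to each $\alpha_j$ with tolerance $\varepsilon/4$. Let $I$ be a common rational subinterval around $1$, and use the effectively closed sets $E_j=\{r\in I:g(r)\ge\alpha_j\}$.

Place the resulting problems side by side, together with the scalar first-stage problem $f_1=f_2=x^2/2$. The latter has modulus

$$\max\{r,1\}/(r+1),\tag{7.1}$$

which lies in $[1/2,1/2+\varepsilon/4]$ when $I$ is short. The maximum of all these moduli is within $\varepsilon/2$ of $g$.

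A continuous $g$ can first be approximated within $\varepsilon/2$ by a rational piecewise affine function with values in $[1/2,1]$. □

In the final result the penalty may be chosen anywhere in $(0,\infty)$.

THEOREM 7.2. *For each $\varepsilon\in(0,1/4)$ there are an integer $n$ and an open interval $I'\ni1$ such that the following hold for basic problems in $n$ variables.*

(a) *No algorithm distinguishes the problems with $\theta(r)\ge1-\varepsilon$ for all $r>0$ from those with $\theta(r)\le1/2+\varepsilon$ throughout $I'$.*

(b) *Suppose an algorithm returns a finite list of positive rational penalties for every such problem. Then on some problem every listed penalty has $\theta(r)\ge1-\varepsilon$, while every unlisted $r\in I'$ has $\theta(r)\le1/2+\varepsilon$.*

PROOF. Apply Theorem 6.3 with a rational $\alpha\in(1-\varepsilon/2,1)$ and tolerance $\varepsilon/2$. We append a fixed problem that is slow outside $I$ and fast near $1$.

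On $\mathbb R^m$, let $F_2$ reverse all coordinates, and let $F_1$ reverse the first $m-1$ and annihilate the last. Take unconstrained first-stage costs whose Hessians have eigenvalues $\tau,1,1/\tau$ on the eigenspaces of $F_s$ for $1,0,-1$, respectively.

As $\tau\downarrow0$, the matrix $2M_r-\mathrm{Id}$ tends to a weighted cyclic shift of length $2m$, uniformly on compact sets of penalties. The product of its weights is $(r-1)/(r+1)$. The limiting eigenvalues of $M_r$ are thus

$$(1+\zeta)/2,\qquad\zeta^{2m}=(r-1)/(r+1).$$

At $r=1$ they equal $1/2$. For large $m$, their greatest modulus exceeds $1-\varepsilon/2$ for all $r\notin I$.

Append also the scalar problem (7.1), whose modulus is at least $1-\varepsilon$ outside a compact subset of $(0,\infty)$. For small rational $\tau$, the two appended problems together have modulus at least $1-\varepsilon$ outside $I$, and at most $1/2+\varepsilon$ on some open interval $I'\subset I$ containing $1$.

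For (a), associate with a Turing machine the set $E$ that equals $I$ if the machine never halts and is empty otherwise. A program listing its complement is computable from the machine. The proposed algorithm would therefore decide the halting problem.

For (b), let $\mathscr P_i$ be the problem constructed from $E=I\setminus O_i$, and let $\mathscr L_i$ be the list returned for it. An index for $\mathbb R\setminus\mathscr L_i$ is computable from $i$. Kleene's recursion theorem gives an $i$ with $O_i=\mathbb R\setminus\mathscr L_i$. For $\mathscr P_i$, the slow penalties in $I$ are exactly the listed ones, and all penalties outside $I$ are slow. □

We do not know whether Theorem 7.1, with a smaller range of values, holds on intervals of prescribed length.

**References**

[1] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and Policy Aggregation in Optimization under Uncertainty," *Math. Oper. Res.* **16** (1991), 119–147.

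[2] J.-P. Watson and D. L. Woodruff, "Progressive Hedging Innovations for a Class of Stochastic Mixed-Integer Resource Allocation Problems," *Comput. Manag. Sci.* **8** (2011), 355–370.

[3] S. Zehtabian and F. Bastin, "Penalty Parameter Update Strategies in Progressive Hedging Algorithm," report CIRRELT-2016-12, 2016.

[4] D. Boley, "Local Linear Convergence of the Alternating Direction Method of Multipliers on Quadratic or Linear Programs," *SIAM J. Optim.* **23** (2013), 2183–2207.

[5] J. Liang, J. Fadili and G. Peyré, "Local Convergence Properties of Douglas–Rachford and ADMM," arXiv:1606.02116.

[6] E. Ghadimi, A. Teixeira, I. Shames and M. Johansson, "Optimal Parameter Selection for the Alternating Direction Method of Multipliers (ADMM): Quadratic Problems," *IEEE Trans. Automat. Control* **60** (2015), 644–658.

[7] P. Giselsson and S. Boyd, "Linear Convergence and Metric Selection for Douglas–Rachford Splitting and ADMM," *IEEE Trans. Automat. Control* **62** (2017), 532–544.

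[8] A. U. Raghunathan and S. Di Cairano, "ADMM for Convex Quadratic Programs: Q-Linear Convergence and Infeasibility Detection," arXiv:1411.7288.

[9] V. Ranjan, J. Park, S. Gualandi, A. Lodi and B. Stellato, "Exact Verification of First-Order Methods via Mixed-Integer Linear Programming," arXiv:2412.11330.

[10] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The Stability of Saturated Linear Dynamical Systems Is Undecidable," *J. Comput. System Sci.* **62** (2001), 442–462.

[11] P. Koiran, "The Topological Entropy of Iterated Piecewise Affine Maps Is Uncomputable," *Discrete Math. Theor. Comput. Sci.* **4** (2001), 351–356.

[12] M. Hochman and T. Meyerovitch, "A Characterization of the Entropies of Multidimensional Shifts of Finite Type," *Ann. of Math.* **171** (2010), 2011–2038.

[13] P. K. Hooper, "The Undecidability of the Turing Machine Immortality Problem," *J. Symbolic Logic* **31** (1966), 219–234.

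[14] J. Cassaigne, N. Ollinger and R. Torres-Avilés, "A Small Minimal Aperiodic Reversible Turing Machine," *J. Comput. System Sci.* **84** (2017), 288–301.

[15] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton Univ. Press, Princeton, NJ, 2005.

[16] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function," *Neural Networks* **6** (1993), 861–867.
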